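# A Matroid Characterization of the Iterated Fisher Map

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what can be produced by iterating the Fisher map, which sends the budgets of consumers with linear utilities to the market clearing prices. Observe a market in finitely many scenarios, and put any matroid on the scenarios. We show that the maximum weight of a basis, summed over the prices, never exceeds the same sum over the budgets. Conversely, every homogeneous, sum-preserving map that obeys these inequalities is a uniform limit, on the simplex, of compositions of Fisher maps with an unrestricted number of intermediate goods. This leads to a Sonnenschein-Mantel-Debreu theorem for linear utilities: we characterize the continuous excess demand functions that linear Arrow-Debreu economies with auxiliary goods can approximate on compact sets of positive prices. They include all economies with smooth, strictly concave, increasing separable utilities of relative risk aversion at most one, but not all gross substitutes. A market with six goods and concave homogeneous utilities obeys the inequality of every representable matroid and violates that of the Vámos matroid. No bounded number of scenarios suffices for markets of all sizes.

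## 1 Introduction

In Fisher's model, consumers bring money to a market, and prices are set so that each of them buys a best affordable bundle and the goods are sold out. For linear utilities these prices are unique and are given by the convex program of Eisenberg and Gale [3]. Ye [19] called the map from budgets to prices the *Fisher map*. If each consumer is also the seller of one good, its fixed points are Arrow-Debreu equilibria. This suggests *budget adjustment*, in which today's prices become tomorrow's budgets. Ye showed that the scheme can cycle, while Jain et al. [7] gave a variant that converges.

We ask a different question about the scheme. Suppose that we may design the market, with as many extra players as we like. We feed in budgets at some players and, several rounds later, read off prices at others. Which maps can be produced in this way?

Three restrictions are evident. The map is homogeneous, it conserves money, and a larger budget never lowers a price. The last is the form that gross substitutability takes in Fisher's model. It is natural to guess that there are no others, just as Sonnenschein, Mantel and Debreu [18, 9, 2] found only the evident restrictions on excess demand under general utilities. Linear markets would then be universal for gross substitutes.

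Related questions have been studied in two settings. Sandomirskiy and Ushchev [16] described the aggregate demand of linear consumers with fixed incomes, and found that it exhausts the homothetic substitutes only for two goods. Their model has no auxiliary markets. For indivisible goods, Ostrovsky and Paes Leme [12] and Husić et al. [5] showed that certain constructions fail to generate all gross substitutes valuations. We know of no earlier characterization for divisible goods when auxiliary markets are allowed.

The closest mathematical work is in complexity theory. Razborov [13, 14] studied submodular complexity measures, and Robere and Zuiddam [15] proved that such measures are dual to the amortized size of Boolean comparator circuits. Our duality argument is modelled on theirs. Živný, Cohen and Jeavons [20] found a monotone, sum-preserving map of five Boolean variables that increases a submodular function, and our six-good example was derived from it. None of these papers concerns markets.

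This paper has three parts. First, we answer the question. Every matroid gives an inequality that the Fisher map obeys (Theorem 1), and these inequalities are the only obstructions to approximating a homogeneous, sum-preserving map (Theorem 3). For finite data, a min-max formula gives the exact approximation error (Theorem 2). Matroids of rank one express gross substitutability and nothing more.

Second, we carry the result to the Arrow-Debreu model. A continuous excess demand function is a limit, on compact sets of positive prices, of linear economies with auxiliary goods if and only if it obeys a matroid law of demand (Theorem 4). We use this to show that the textbook separable examples of gross substitutes, homothetic or not, are such limits (Theorem 5).

Third, we show that the natural guess is false. A consumer who buys minimum spanning trees cannot be imitated by linear markets of any size, although no representable matroid detects this (Theorem 6). Moreover, for every $k$ there is a map that can be imitated at any $k$ budget vectors but not at all of them (Theorem 7). Our positive results concern approximation, and we give no bound on the size of the approximating market.

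## 2 A Matroid Inequality for the Fisher Map

Throughout, $e$ is the vector of all ones, $\|\cdot\|$ is the 1-norm, and $\wedge,\vee$ are the componentwise minimum and maximum. "Homogeneous" means positively homogeneous of degree one unless stated otherwise.

A market has $n$ consumers, one unit of each of $m$ goods, and a utility matrix $U=(u_{ij})\ge0$.

**Assumption 1.** *Every row of $U$ has a positive entry.*

We allow zero budgets and goods that nobody values. Let $y_{ij}\ge0$ be the money that consumer $i$ spends on good $j$. Her spending is optimal for the budget $w_i$ if, for some $\lambda_i\ge0$,

$$\sum_j y_{ij}=w_i,\qquad u_{ij}\lambda_i\le p_j\ \ \forall j,\qquad y_{ij}>0\ \Rightarrow\ u_{ij}\lambda_i=p_j>0. \tag{1}$$

The market clears if $\sum_i y_{ij}=p_j$ for all $j$. For every $w\ge0$, the clearing prices exist and are unique; see [3] and Corollary 2 of [19]. A good valued by no consumer with money has price zero, and all other prices are positive. We write $p=F_U(w)$.

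### 2.1 Chains of markets

A *price map* is a homogeneous map $G:R^n_+\to R^m_+$ with $e^TG(w)=e^Tw$. A *chain* is a composition

$$H=F_{U_d}\circ\cdots\circ F_{U_1}$$

of Fisher maps whose dimensions match but are otherwise arbitrary. Every chain is a price map.

Chains are exactly what budget adjustment computes. Any number of rounds of the scheme forms a chain. Conversely, given $H$, arrange players in layers $0,\dots,d$, each owning one good. Players in layer $t-1$ value the goods of layer $t$ according to $U_t$, and players in layer $d$ value only their own goods. In this single market, the scheme started at $(w,0,\dots,0)$ reaches $(0,\dots,0,H(w))$ in $d$ rounds and stays there.

Some chains are easy to build. One consumer with utilities $\theta_j$ summing to 1 splits her budget in the proportions $\theta_j$. Consumers who value only one and the same good merge their budgets. Thus, every nonnegative matrix with unit column sums defines a chain. By using block diagonal utility matrices, we can also apply a chain to some coordinates and leave the others unchanged.

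### 2.2 The inequality

Consider $k$ *scenarios*, indexed by a superscript $r\in[k]=\{1,\dots,k\}$. The *profile* of a quantity $a$ is $\mathbf a=(a^1,\dots,a^k)$, and $\mathbf a(S)=\sum_{r\in S}a^r$. For a matroid on $[k]$ with rank function $\rho$, and for $\mathbf a\ge0$, put

$$\hat\rho(\mathbf a)=\max_{B\text{ a basis}}\mathbf a(B)=\int_0^\infty\rho(\{r:a^r\ge h\})\,dh. \tag{2}$$

This function is homogeneous and subadditive. The maximum is attained by the greedy basis $B(\mathbf a)$. To obtain it, scan the scenarios in decreasing order of $a^r$, breaking ties by increasing $r$, and keep each one that is not spanned by its predecessors; see [17]. Clearly $B(t\mathbf a)=B(\mathbf a)$ for $t>0$. Also,

$$\mathbf a\le\mathbf b,\quad a^r=b^r,\quad r\in B(\mathbf b)\qquad\Longrightarrow\qquad r\in B(\mathbf a), \tag{3}$$

because every predecessor of $r$ under $\mathbf a$ is then a predecessor under $\mathbf b$.

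**Lemma 1.** *If consumer $i$ satisfies (1) in every scenario, then $\sum_j\mathbf y_{ij}(B(\mathbf p_j))\le\hat\rho(\mathbf w_i)$.*

*Proof.* Suppose that $y^r_{ij}>0$ and $r\in B(\mathbf p_j)$. By (1), $u_{ij}>0$ and $u_{ij}\boldsymbol\lambda_i\le\mathbf p_j$, with equality in scenario $r$. So (3) gives $r\in B(\boldsymbol\lambda_i)$. Hence

$$\sum_j\mathbf y_{ij}(B(\mathbf p_j))\le\sum_j\mathbf y_{ij}(B(\boldsymbol\lambda_i))=\mathbf w_i(B(\boldsymbol\lambda_i))\le\hat\rho(\mathbf w_i).\qquad∎$$

Sum these inequalities over $i$. When the market clears, the left side becomes $\sum_j\mathbf p_j(B(\mathbf p_j))=\sum_j\hat\rho(\mathbf p_j)$. Applying this to each market of a chain in turn, we have

**Theorem 1.** *Let $H$ be a chain, let $w^1,\dots,w^k\ge0$, and let $p^r=H(w^r)$. Then, for every matroid on $[k]$,*

$$\sum_j\hat\rho(\mathbf p_j)\le\sum_i\hat\rho(\mathbf w_i). \tag{4}$$

For two scenarios and rank one, (4) reads $e^T(p^1\vee p^2)\le e^T(w^1\vee w^2)$. For a price map this is equivalent to

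$$\|p^1-p^2\|\le\|w^1-w^2\|,$$

so chains are *nonexpansive*. It also shows that $w^1\le w^2$ implies $p^1\le p^2$, so chains are *monotone*. Conversely, a monotone price map $G$ obeys every rank-one inequality, since $\bigvee_rG(w^r)\le G(\bigvee_rw^r)$. These equivalences are due to Crandall and Tartar [1]. Thus, gross substitutability is precisely the rank-one case of (4).

## 3 A Converse for Chains of Markets

Call a set of pairs $(w,p)\in R^n_+\times R^m_+$ a *balanced cone* if it is closed under positive scaling and $e^Tw=e^Tp$ on it. The graph of a price map is an example. We say that the cone *obeys the matroid inequalities* if (4) holds for every finite list of its pairs, with repetitions allowed, and every matroid on that list.

### 3.1 Sorting two budgets

The *comparator* is the map $(s,t)\mapsto(\min\{s,t\},\max\{s,t\})$. We approximate it by borrowing the counter-current principle from heat exchange; see, e.g., [11].

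**Lemma 2.** *The comparator is a uniform limit of chains on the simplex.*

*Proof.* Let one consumer value two goods equally, and let another value only the second. The Fisher map of this market fixes $(s,t)$ if $s\le t$. Otherwise it replaces both entries by their mean.

Split each of $s$ and $t$ into $N$ equal parts. For $(\alpha,\beta)\in[N]^2$ in lexicographic order, apply this market to part $\alpha$ of $s$ and part $\beta$ of $t$. Then merge each family of parts. If $s\le t$, nothing moves.

Let $s>t$, and say that a part of size $(t+(s-t)v)/N$ has level $v$. Let $X_l$ be the number of heads in $l$ fair coin tosses, and put $v(\alpha,\beta)=\Pr[X_{\alpha+\beta-1}\ge\beta]$. Then $v(\alpha,0)=1$ and $v(0,\beta)=0$. Moreover,

$$v(\alpha,\beta-1)\ge v(\alpha-1,\beta),\qquad v(\alpha,\beta)=\tfrac12\big(v(\alpha,\beta-1)+v(\alpha-1,\beta)\big).$$

By induction, the two parts enter step $(\alpha,\beta)$ at levels $v(\alpha,\beta-1)$ and $v(\alpha-1,\beta)$, and both leave at level $v(\alpha,\beta)$. So the first output is

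$$t+(s-t)\,\frac1N\sum_{\alpha=1}^Nv(\alpha,N).$$

Chebyshev's inequality gives $v(\alpha,N)\le\min\{1,\,2N/(N-\alpha+1)^2\}$, so the average is $O(N^{-1/2})$. The second output is determined by conservation of money. ∎

A *circuit* is a finite composition of chains and comparators, each acting on some of the coordinates. Circuits are nonexpansive price maps. Replacing the comparators one at a time shows that every circuit is a uniform limit of chains on the simplex.

### 3.2 From matroids to submodular functions

Let $\mathcal S_k$ be the set of homogeneous functions $\Phi:R^k_+\to R$ such that, for all $\mathbf a$ and $\mathbf b$,

$$\Phi(\mathbf a\wedge\mathbf b)+\Phi(\mathbf a\vee\mathbf b)\le\Phi(\mathbf a)+\Phi(\mathbf b),\qquad|\Phi(\mathbf a)-\Phi(\mathbf b)|\le\|\mathbf a-\mathbf b\|.$$

This class is much larger than the class of functions (2). Scaled copies of the scenarios close the gap.

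**Lemma 3.** *If a balanced cone obeys the matroid inequalities, then any $k$ of its pairs satisfy $\sum_j\Phi(\mathbf p_j)\le\sum_i\Phi(\mathbf w_i)$ for every $\Phi\in\mathcal S_k$.*

*Proof.* A *polymatroid* is a nondecreasing submodular set function $\rho$ with $\rho(\emptyset)=0$. Define its extension $\hat\rho$ by the integral in (2). By a theorem of Helgason [4], every integer polymatroid has the form $\rho(S)=\operatorname{rank}(\bigcup_{r\in S}E_r)$ for disjoint sets $E_r$ in some matroid. Listing scenario $r$ once for each element of $E_r$ gives (4) for $\rho$. Polymatroids form a rational polyhedral cone and (4) is linear in $\rho$, so (4) holds for every polymatroid.

Adding $e^T\mathbf a$ to $\Phi(\mathbf a)$ changes both sides of the claim equally. We may therefore assume that $\Phi$ is homogeneous, submodular and nondecreasing. Let all nonzero entries of the $k$ pairs lie in $[\alpha,\beta]$, where $\alpha>0$. Fix $\theta>1$ and an integer $L$ with $\theta^L>\beta/\alpha$.

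Introduce scenarios $(r,l)$, for $0\le l\le L$, with the pairs $\theta^{-l}(w^r,p^r)$. For a set $S$ of these scenarios, define $\mathbf c(S)\in R^k_+$ by

$$c(S)^r=\max\{\theta^l:(r,l)\in S\},$$

where the maximum of the empty set is 0. We have $\mathbf c(S\cup S')=\mathbf c(S)\vee\mathbf c(S')$ and $\mathbf c(S\cap S')\le\mathbf c(S)\wedge\mathbf c(S')$. Hence $\rho(S)=\Phi(\mathbf c(S))$ is a polymatroid.

Let $\mathbf a$ be one of the $\mathbf w_i$ or $\mathbf p_j$, and let $\tilde{\mathbf a}=(\theta^{-l}a^r)$ be its profile over the new scenarios. Then

$$\hat\rho(\tilde{\mathbf a})=\int_0^\infty\Phi(\lfloor\mathbf a/h\rfloor)\,dh,$$

where $\lfloor\cdot\rfloor$ rounds each entry down to the set $\{0,1,\theta,\dots,\theta^L\}$. The rounded vector is at most $\mathbf a/h$ and at most $\theta^Le$. It vanishes for $h>\beta$, and it is at least $\mathbf a/(\theta h)$ for $\beta\theta^{-L}\le h\le\alpha$. Therefore

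$$\theta^{-1}\Phi(\mathbf a)\log\frac{\alpha\theta^L}{\beta}\ \le\ \hat\rho(\tilde{\mathbf a})\ \le\ \beta\,\Phi(e)+\Phi(\mathbf a)\,L\log\theta.$$

Insert these bounds into (4), divide by $L\log\theta$, and let $L\to\infty$. This gives $\theta^{-1}\sum_j\Phi(\mathbf p_j)\le\sum_i\Phi(\mathbf w_i)$. Now let $\theta\to1$. ∎

### 3.3 A min-max formula

**Theorem 2.** *For any $w^1,\dots,w^k\in R^n_+$ and $p^1,\dots,p^k\in R^m_+$,*

$$\inf_{H\text{ a chain}}\ \sum_r\|H(w^r)-p^r\|\ =\ \max_{\Phi\in\mathcal S_k}\Big(\sum_j\Phi(\mathbf p_j)-\sum_i\Phi(\mathbf w_i)\Big). \tag{5}$$

*Proof.* Theorem 1, Lemma 3 and the Lipschitz condition show that the error of any chain is at least the value of any $\Phi$. We prove the reverse inequality.

Let $V$ be the vector space of finitely supported real functions on the simplex of $R^k_+$. For a profile $\mathbf a\ne0$, let $[\mathbf a]\in V$ take the value $\|\mathbf a\|$ at the direction $\mathbf a/\|\mathbf a\|$ and vanish elsewhere. Put $[0]=0$. Every $v\in V$ has a finite representation

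$$v=\sum_s\big([\mathbf a_s]+[\mathbf b_s]-[\mathbf a_s\wedge\mathbf b_s]-[\mathbf a_s\vee\mathbf b_s]\big)+\sum_t\big([\mathbf c_t]-[\mathbf c'_t]\big), \tag{6}$$

since $\mathbf c_t$ or $\mathbf c'_t$ may be zero. Its *cost* is $\sum_t\|\mathbf c_t-\mathbf c_t'\|$. The infimum $\nu(v)$ of the costs is a nonnegative sublinear function on $V$.

Let $v_0=\sum_i[\mathbf w_i]-\sum_j[\mathbf p_j]$. The Hahn-Banach theorem gives a linear functional $\ell\le\nu$ with $\ell(v_0)=\nu(v_0)$. Put $\Phi(\mathbf a)=-\ell([\mathbf a])$. Applying $\ell\le\nu$ to the two kinds of terms in (6) shows that $\Phi\in\mathcal S_k$. The value of $\Phi$ in (5) is $\nu(v_0)$. It remains to turn a representation of $v_0$ of cost $\gamma$ into circuits whose errors approach $\gamma$ or less.

A circuit acts on a list of profiles scenario by scenario. The norm of a list is the sum of the norms of its members, and circuits are nonexpansive in this norm. Consider the lists

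$$X=(\mathbf w_i),\qquad Y=(\mathbf p_j),\qquad A=(\mathbf a_s,\mathbf b_s,\mathbf c_t),$$

$$A'=(\mathbf a_s\wedge\mathbf b_s,\ \mathbf a_s\vee\mathbf b_s,\ \mathbf c'_t),\qquad A''=(\mathbf a_s\wedge\mathbf b_s,\ \mathbf a_s\vee\mathbf b_s,\ \mathbf c_t).$$

Equation (6) for $v_0$ says that the lists $(X,A')$ and $(Y,A)$ have the same total norm in each direction. So a nonnegative matrix with unit column sums takes the first to the second. It distributes each input among the outputs of the same direction in proportion to their norms, and sends zero profiles anywhere. Comparators then take $A$ to $A''$. We obtain a circuit $C$ with

$$C(X,A')=(Y,A''),\qquad\|A''-A'\|=\gamma.$$

The list $A'$ is not among our inputs. We start without it and spread the resulting error over many runs. Put $Z_0=0$ and $(Y_l,Z_l)=C(X,Z_{l-1})$ for $l=1,\dots,N$. By nonexpansiveness,

$$\|Y_l-Y\|+\|Z_l-A'\|\le\|Z_{l-1}-A'\|+\gamma.$$

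Summing over $l$ and using $\|Z_N\|\le\|Z_N-A'\|+\|A'\|$, we get

$$\Big\|\frac1N\sum_lY_l-Y\Big\|+\frac{\|Z_N\|}N\le\gamma+\frac{2\|A'\|}{N}.$$

Now build the following circuit. Split $X$ into $N$ copies of $X/N$ and create zero coordinates for $Z_0$. Apply $C$ to the copies in turn, passing the $Z$ coordinates along. Add up the outputs $Y_l/N$, and merge all of $Z_N/N$ into the first output coordinate. The error of this circuit is at most $\gamma+2\|A'\|/N$. Letting $N\to\infty$ and approximating circuits by chains completes the proof. ∎

We can now answer the question of the introduction.

**Theorem 3.** *A balanced cone obeys the matroid inequalities if and only if, for every $\epsilon>0$, there is a chain $H$ with $\|H(w)-p\|\le\epsilon\|w\|$ for all of its pairs $(w,p)$. In particular, a price map is a uniform limit of chains on the simplex if and only if it satisfies (4) for all scenarios and all matroids.*

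*Proof.* If such chains exist, pass to the limit in Theorem 1.

Conversely, the pairs with $\|w\|=1$ form a bounded set. Choose finitely many of them, $(w^r,p^r)$, so that each such pair $(w,p)$ has $\|w-w^r\|+\|p-p^r\|\le\epsilon/2$ for some $r$. By Lemma 3, the right side of (5) is zero. So some chain has $\|H(w^r)-p^r\|\le\epsilon/2$ for all $r$. Since $H$ is nonexpansive, $\|H(w)-p\|\le\epsilon$ whenever $\|w\|=1$. Homogeneity does the rest. ∎

## 4 A Law of Demand for Linear Arrow-Debreu Economies

In a linear exchange economy, finitely many players have utilities satisfying Assumption 1, and player $i$ owns $\omega_{ij}\ge0$ units of good $j$. Her budget is $w_i=\sum_j\omega_{ij}p_j$. Call the first $n$ goods *visible* and the rest *auxiliary*. Given positive visible prices $p$, choose positive auxiliary prices and optimal bundles so that the auxiliary markets clear, if this is possible. The resulting excess demand for the visible goods is a *reduced excess demand* at $p$.

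An *excess demand function* is a continuous map $z:R^n_{++}\to R^n$ that is homogeneous of degree zero and satisfies $p^Tz(p)=0$. We call $z$ a *limit of linear economies* if, for every compact $D\subset R^n_{++}$ and every $\epsilon>0$, some linear economy has a reduced excess demand within $\epsilon$ of $z(p)$ at every $p\in D$.

### 4.1 The characterization

**Theorem 4.** *An excess demand function $z$ is a limit of linear economies if and only if, for all $p^1,\dots,p^k>0$ and every matroid on $[k]$,*

$$\sum_j\ \sum_{r\in B(\mathbf p_j)}p_j^r\,z_j(p^r)\le0. \tag{7}$$

*In that case, the approximating economies can be chosen to have exactly one reduced excess demand at every $p>0$.*

*Proof.* In a linear economy, Lemma 1 and the subadditivity of $\hat\rho$ give

$$\sum_j\sum_i\mathbf y_{ij}(B(\mathbf p_j))\le\sum_i\hat\rho\Big(\sum_j\omega_{ij}\mathbf p_j\Big)\le\sum_j\sum_i\omega_{ij}\,\mathbf p_j(B(\mathbf p_j)). \tag{8}$$

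This is (7), with $j$ ranging over all goods. Auxiliary goods have zero excess demand and drop out. Taking $D=\{p^1,\dots,p^k\}$ and $\epsilon\to0$ proves necessity.

For sufficiency, put $E_j(p)=p_jz_j(p)$, and fix $D$ and $\delta>0$. Choose $\kappa>0$ so that the closed $\kappa$-neighborhood of $D$ lies in $R^n_{++}$, and so that $\|E(q)-E(p)\|\le\delta$ whenever $p\in D$ and $\|q-p\|\le\kappa$. Choose $\tau>0$ with $\tau\|E\|\le\kappa$ on this neighborhood.

The pairs $(q-\tau E(q),\,q)$ with $q>0$ and $q-\tau E(q)\ge0$ form a balanced cone. For any list of them,

$$\sum_j\hat\rho(\mathbf q_j-\tau\mathbf E_j)\ \ge\ \sum_j\hat\rho(\mathbf q_j)-\tau\sum_j\mathbf E_j(B(\mathbf q_j))\ \ge\ \sum_j\hat\rho(\mathbf q_j),$$

where the last step is (7). So Theorem 3 applies to this cone.

For $p\in D$, the map $q\mapsto p+\tau E(q)$ sends the ball of radius $\kappa$ about $p$ into itself. By Brouwer's theorem it has a fixed point $q$ there, and $(p,q)$ belongs to the cone. Since $D$ is bounded, there is one chain $H$ with $\|H(p)-q\|\le\tau\delta$ for all these pairs. Hence

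$$\Big\|\frac{H(p)-p}{\tau}-E(p)\Big\|\le2\delta,\qquad\forall p\in D. \tag{9}$$

Arrange players in layers as in Section 2.1, with two changes. Player $j$ of layer 0 owns $1/\tau$ units of visible good $j$. Player $j$ of the last layer values only visible good $j$. The goods of layers $1,\dots,d$ are auxiliary, with one unit of each. For $t=1,\dots,d$ in turn, delete the goods of layer $t$ that no remaining player values, together with their owners. Their prices in the chain are always zero, so $H$ is unchanged.

Given $p>0$, the markets of layer 1 clear exactly at the Fisher prices for the budgets $p/\tau$, and these prices are positive. The same holds for each later layer in turn. So the last layer spends $H_j(p)/\tau$ on visible good $j$, and the unique reduced excess demand is $(H_j(p)-p_j)/(\tau p_j)$. Prices are bounded away from zero on $D$, so (9) proves the claim when $\delta$ is small. ∎

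### 4.2 Separable utilities

Theorem 4 lets us prove that an economy can be imitated by linear ones without constructing them. We illustrate this with the standard separable examples of gross substitutes; see Section 17.F of [10].

**Lemma 4.** *Let $\mathbf a,\mathbf b>0$ and $S=\{r:b^r\ge a^r\}$. Then $\mathbf b(S\cap B(\mathbf a))\le\mathbf b(S\cap B(\mathbf b))$.*

*Proof.* Put $\mathbf c=\mathbf a\vee\mathbf b$. By (3), $B(\mathbf c)\setminus S\subset B(\mathbf a)$ and $B(\mathbf c)\cap S\subset B(\mathbf b)$. All bases have the same size, so

$$|S\cap B(\mathbf a)|\le|S\cap B(\mathbf c)|\le|S\cap B(\mathbf b)|.$$

Apply this to the restriction of the matroid to $I_h=\{r:b^r\ge h\}$. Its greedy basis for $\mathbf b$ is $B(\mathbf b)\cap I_h$, and its greedy basis for $\mathbf a$ contains $B(\mathbf a)\cap I_h$. Thus,

$$|S\cap B(\mathbf a)\cap I_h|\le|S\cap B(\mathbf b)\cap I_h|.$$

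Integrating over $h>0$ gives the claim. ∎

**Theorem 5.** *Consider an exchange economy in which every player has a nonzero endowment and a utility $\sum_jf_j(x_j)$, where the $f_j$ depend on the player and are not all zero. Suppose that each nonzero $f_j$ has a positive, continuous, strictly decreasing derivative on $(0,\infty)$, that $f_j(0)=f_j(0+)\ge-\infty$, and that $xf_j'(x)$ is nondecreasing. Then the excess demand is a limit of linear economies.*

*Proof.* At positive prices, each player's demand is unique and continuous. Fix a player. In each scenario there is a $\lambda>0$ such that $\lambda f'_j(x_j)=p_j$ if $x_j>0$, and $\lambda f_j'(0+)\le p_j$ if $x_j=0$.

So $x_j$ is a nondecreasing function of $\lambda/p_j$. The same is true of $y_j/\lambda$, which equals $x_jf'_j(x_j)$ if $x_j>0$ and is zero otherwise. Over finitely many scenarios we may therefore write

$$y_j^r=\lambda^r\sum_tc_t\,\mathbb 1[t\lambda^r\ge p_j^r],$$

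with finitely many $t>0$ and coefficients $c_t\ge0$ that depend on $j$. Lemma 4, applied with $\mathbf a=\mathbf p_j$ and $\mathbf b=t\boldsymbol\lambda$, gives $\mathbf y_j(B(\mathbf p_j))\le\mathbf y_j(B(\boldsymbol\lambda))$. Summing over $j$ yields the inequality of Lemma 1. Then (8) yields (7). ∎

## 5 Gross Substitutes That Linear Markets Cannot Imitate

We give two monotone price maps that violate (4).

### 5.1 A consumer who buys spanning trees

Let the six goods be the edges of the complete graph on the vertices a, b, c, d. The same graph underlies the example of [12] for indivisible goods. Consumer 0 has the concave homogeneous utility

$$u_0(x)=\max\Big\{\sum_T\prod_{j\in T}x_{Tj}^{1/3}\ :\ \sum_Tx_{Tj}\le x_j,\ \ x_{Tj}\ge0\Big\},$$

where $T$ ranges over the spanning trees. She spends a third of her budget on each edge of a minimum spanning tree, or mixes among several such trees. Each good $j$ also has one consumer, with budget $w_j$, who values only that good.

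Let $Q$ be the convex hull of the incidence vectors of the trees. The market clears exactly when $p-(w_j)_j$ is $w_0/3$ times a mixture of minimum spanning trees for $p$. This is the optimality condition for minimizing $\sum_jp_j^2$ over $(w_j)_j+(w_0/3)Q$. So the clearing prices are unique, and they define a price map $G:R^7_+\to R^6_+$.

Take $w_0=3$ in each of the four scenarios below. The minimum spanning trees are, in order,

$$\{\mathrm{ad,ac,bc}\},\quad\{\mathrm{bd,bc,ac}\},\quad\{\mathrm{ab,bc,cd}\},\quad\{\mathrm{ab,bd,cd}\},$$

so the listed prices clear the market. The last column is computed from the integral in (2), for an arbitrary polymatroid $\rho$.

| good $j$ | $\mathbf w_j$ | $\mathbf p_j$ | $\hat\rho(\mathbf p_j)-\hat\rho(\mathbf w_j)$ |
|---|---|---|---|
| ab | (9, 9, 0, 0) | (9, 9, 1, 1) | $\rho(1234)-\rho(12)$ |
| bd | (9, 0, 9, 0) | (9, 1, 9, 1) | $\rho(1234)-\rho(13)$ |
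| ad | (2, 9, 9, 2) | (3, 9, 9, 2) | $\rho(123)-\rho(23)$ |
| ac | (2, 7, 2, 7) | (3, 8, 2, 7) | $\rho(124)+\rho(2)-\rho(24)$ |
| bc | (7, 0, 0, 7) | (8, 1, 1, 7) | $\rho(1234)+\rho(1)-\rho(14)$ |
| cd | (4, 4, 4, 4) | (4, 4, 5, 5) | $\rho(34)$ |

Since $\hat\rho(\mathbf w_0)=3\rho(1234)$, inequality (4) becomes

$$\rho(1)+\rho(2)+\rho(34)+\rho(123)+\rho(124)\le\rho(12)+\rho(13)+\rho(14)+\rho(23)+\rho(24).$$

This is Ingleton's inequality [6], and the Vámos matroid violates it. That matroid has eight elements grouped into four couples, so we list each scenario twice. The induced polymatroid has $\rho=2$ on singletons, $\rho=3$ on all two-element sets except $\rho(34)=4$, and $\rho=4$ on larger sets. The left side is 16 and the right side is 15.

Raising an entry of $\mathbf a$ by $\delta$ raises this $\hat\rho$ by between 0 and $2\delta$. So $\hat\rho(\mathbf a)-e^T\mathbf a$ belongs to $\mathcal S_4$, and its value in (5) is 1.

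**Theorem 6.** *The price map $G$ of the spanning tree market is monotone. It satisfies (4) for every matroid that is representable over some field. Nevertheless, every chain has total error at least 1 on the four scenarios of the table.*

*Proof.* The last claim follows from Theorem 2. The first follows from the second, since rank-one matroids are representable. For the second we use a triangular tensor argument in the manner of Lovász [8].

Lemma 1 holds for the six consumers who value one good, so it suffices to prove its inequality for consumer 0. By linearity, we may assume that she buys a single minimum spanning tree $T_r$ in scenario $r$. Call $(r,j)$ a *cell* if $j\in T_r$ and $r\in B(\mathbf p_j)$. We show that, for every $S\subset[k]$, at most $3\rho(S)$ cells have $r\in S$. Taking $S=\{r:w_0^r\ge h\}$ and integrating over $h$ then gives the required inequality.

Let vectors $\mu_r$ represent the matroid over a field $\mathbb F$, and let vectors $g_j\in\mathbb F^3$ represent the graph. For a cell $(r,j)$, define two linear functionals:

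- $\varphi_{rj}$ is the coordinate of $g_j$ in the basis $T_r$. If $\varphi_{rj}(g_{j'})\ne0$, then $j'$ can replace $j$ in $T_r$, so $p^r_{j'}\ge p^r_j$.
- $\psi_{rj}$ is the coordinate of $\mu_r$ in the basis $B(\mathbf p_j)$. If $\psi_{rj}(\mu_{r'})\ne0$ and $r'\neq r$, then $r'$ follows $r$ in the greedy scan for $\mathbf p_j$.

Form the square matrix, indexed by the cells with scenario in $S$, whose entries are

$$\Gamma_{(r,j),(r',j')}=\varphi_{r'j'}(g_j)\,\psi_{rj}(\mu_{r'}).$$

Its diagonal entries are 1. Consider a nonzero entry off the diagonal. It has $r'\ne r$, since $\varphi_{rj'}$ vanishes on the other edges of $T_r$. It also has $p^{r'}_{j'}\le p^{r'}_j\le p^r_j$, with $r'>r$ if both are equalities. So $\Gamma$ is triangular when the cells are ordered by decreasing price and then by increasing scenario. Thus, it is nonsingular.

On the other hand, column $(r',j')$ is a linear function of $\varphi_{r'j'}\otimes\mu_{r'}$. These tensors lie in a space of dimension $3\rho(S)$, which bounds the size of $\Gamma$. ∎

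### 5.2 No bounded number of scenarios suffices

Fix $k$, and choose $s\ge1$ so that $N=2^s>2sk$. Take $N+2s$ budgets, denoted by $\xi_v$ for $v\in\{0,1\}^s$ and by $\eta_{l,c}$ for $l\in[s]$ and $c\in\{0,1\}$. Put

$$g(w)=\max_v\ \min\{\xi_v,\eta_{1,v_1},\dots,\eta_{s,v_s}\},\qquad G(w)=\Big(\frac{g(w)}k,\ e^Tw-\frac{g(w)}k\Big).$$

For $w\le w'$ we have $0\le g(w')-g(w)\le\|w'-w\|$. So $G$ is a monotone price map.

Given $w^1,\dots,w^k$, let $v^r$ attain the maximum at $w^r$. Split every budget into $k$ equal parts. On the $r$th parts, use comparators to compute the minimum that corresponds to $v^r$. Use further comparators to take the largest of these $k$ minima, and merge all other coordinates. This circuit agrees with $G$ at $w^1,\dots,w^k$.

Now consider $2N$ scenarios $P_v$ and $Q_v$. In both, $\eta_{l,c}=1$ if $c=v_l$, and $\eta_{l,c}=0$ otherwise. With $e_v$ the unit vector, let $\xi=e_v$ in $P_v$ and $\xi=e-e_v$ in $Q_v$. Then $g=1$ in $P_v$ and $g=0$ in $Q_v$. Represent $P_v$ by $e-e_v$ and $Q_v$ by $e_v$ in $R^N$. This matroid is a form of Razborov's rank measure [13].

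For a profile of zeros and ones, $\hat\rho$ is the rank of the support. The support of $\xi_u$ consists of $P_u$ and the $Q_v$ with $v\ne u$, and has rank $N-1$. The support of $\eta_{l,c}$ has rank $N/2+1$. So the right side of (4) is

$$N(N-1)+s(N+2).$$

The $P_v$ form a basis, so the first price contributes $N/k$ to the left side. The $Q_v$ also form a basis, so the second price contributes at least $N(N-1+s)$. Hence (4) would require $N/k\le2s$, which is false. Thus, we have

**Theorem 7.** *For every $k$, there is a monotone price map with two goods and $O(k\log(k+1))$ budgets that is not a limit of chains, although chains approximate it arbitrarily well at any $k$ budget vectors. In particular, it satisfies (4) for every matroid with at most $k$ elements.*

Both examples carry over to the Arrow-Debreu model. Given a monotone price map $G$, denote the prices of $n+m$ goods by $(w,p)$. Let the excess demand be $-1$ for the first $n$ goods and $G_j(w)/p_j$ for the others. This is an excess demand function, and it satisfies weak gross substitutability: no component decreases when another good's price rises.

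Writing $\mathbf G_j$ for the profile of $G_j(w^r)$, the left side of (7) is

$$\sum_j\mathbf G_j(B(\mathbf p_j))-\sum_i\hat\rho(\mathbf w_i).$$

Its maximum over the $p^r$ is $\sum_j\hat\rho(\mathbf G_j)-\sum_i\hat\rho(\mathbf w_i)$, attained at $p^r=G(w^r)+e$. By continuity, requiring $w^r>0$ is no restriction. So, for each matroid, (7) holds for this function exactly when (4) holds for $G$. This proves

**Corollary 1.** *Some excess demand function with weak gross substitutability obeys (7) for all representable matroids but is not a limit of linear economies. For every $k$, some such function obeys (7) for all matroids with at most $k$ elements but is not a limit of linear economies.*

## 6 Final Remarks

Feeding revenue back into a market does not enlarge the class of Theorem 3. For instance, tax sales at a rate $0<\mu\le1$ and pay out rebates $w$, as on Ye's path [19] but without its barrier term. The prices satisfy $p=F_U((1-\mu)p+w)$. Theorem 1 and subadditivity give

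$$\sum_j\hat\rho(\mu\mathbf p_j)\le\sum_j\hat\rho(\mathbf w_j).$$

So the tax receipts, as a function of the rebates, are again a limit of chains.

Several questions remain. How large must a chain be to reach accuracy $\epsilon$, and how hard is it to evaluate (5)? The markets in Theorem 7 grow with $k$, so a bounded number of scenarios might still suffice for a fixed number of budgets and goods. Finally, the spanning trees of Section 5.1 can be replaced by the bases of any matroid. The resulting consumer can be imitated by linear markets for some matroids, such as those of rank one, and not for others. It would be interesting to know exactly which.

## References

[1] M. G. Crandall and L. Tartar. "Some relations between nonexpansive and order preserving mappings." *Proc. Amer. Math. Soc.*, 78:385–390, 1980.

[2] G. Debreu. "Excess demand functions." *J. of Mathematical Economics*, 1:15–21, 1974.

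[3] E. Eisenberg and D. Gale. "Consensus of subjective probabilities: The pari-mutuel method." *Annals of Mathematical Statistics*, 30:165–168, 1959.

[4] T. Helgason. "Aspects of the theory of hypermatroids." In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, Springer, 1974.

[5] E. Husić, G. Loho, B. Smith and L. A. Végh. "On complete classes of valuated matroids." SODA 2022; arXiv:2107.06961.

[6] A. W. Ingleton. "Representation of matroids." In *Combinatorial Mathematics and its Applications*, pages 149–167. Academic Press, 1971.

[7] K. Jain, M. Mahdian and A. Saberi. "Approximating market equilibria." APPROX 2003.

[8] L. Lovász. "Flats in matroids and geometric graphs." In *Combinatorial Surveys*, pages 45–86. Academic Press, 1977.

[9] R. Mantel. "On the characterization of aggregate excess demand." *J. of Economic Theory*, 7:348–353, 1974.

[10] A. Mas-Colell, M. D. Whinston and J. R. Green. *Microeconomic Theory*. Oxford University Press, 1995.

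[11] E. G. Mishchenko and P. F. Pshenichka. "Reversible temperature exchange upon thermal contact." *American J. of Physics*, 85:23–29, 2017.

[12] M. Ostrovsky and R. Paes Leme. "Gross substitutes and endowed assignment valuations." *Theoretical Economics*, 10:853–865, 2015.

[13] A. A. Razborov. "Applications of matrix methods to the theory of lower bounds in computational complexity." *Combinatorica*, 10:81–93, 1990.

[14] A. A. Razborov. "On submodular complexity measures." In *Boolean Function Complexity*, pages 76–83. Cambridge University Press, 1992.

[15] R. Robere and J. Zuiddam. "Amortized circuit complexity, formal complexity measures, and catalytic algorithms." FOCS 2021, pages 759–769.

[16] F. Sandomirskiy and P. Ushchev. "The geometry of consumer preference aggregation." arXiv:2405.06108, 2024.

[17] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

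[18] H. Sonnenschein. "Do Walras' identity and continuity characterize the class of community excess demand functions?" *J. of Economic Theory*, 6:345–354, 1973.

[19] Y. Ye. "A path to the Arrow-Debreu competitive market equilibrium." *Math. Programming*, 111:315–348, 2008. Numbering follows the manuscript of April 13, 2005.

[20] S. Živný, D. A. Cohen and P. G. Jeavons. "The expressive power of binary submodular functions." *Discrete Applied Mathematics*, 157:3347–3358, 2009.
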